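# Matching Clairvoyant Update Scheduling Takes Link Speed Θ(d log T) for In-Order Packets in Dimension d ≥ 3

Claude

*Autonomous unpublished manuscript*

## I. Abstract

A network node forwards noisy, time-stamped observations of a $d$-dimensional Gauss–Markov process over an unreliable link for $T$ slots. We ask how many packets per slot a causal scheduler needs in order to match a clairvoyant scheduler that sends one. The clairvoyant scheduler knows all future arrivals and link states, but not the measured values. For packets that reach the node in their order of generation, and $d\ge3$, the worst-case answer is $\Theta(d\log T)$.

With $48d\lfloor\log_2(T+1)\rfloor$ packets per slot, one causal policy has an error covariance no larger than that of every clairvoyant schedule, at every time and on every sample path of arrivals and link states. Below a constant multiple of $d\log T$, no causal policy stays within any finite factor. For a fixed number $M\ge\lfloor d/3\rfloor$ of sources, arrivals without delay, and a fixed i.i.d. erasure link, the speed needed for a high-probability guarantee is $\Theta(d\log\log T)$ among policies that do not read measured values. The results concern bandwidth; we do not give a polynomial-time implementation.

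## II. Introduction

Packets waiting at a network node differ in their age and in the quality of their content. Singh, Kamath and Kumar [1] asked how such packets should be ordered. For a scalar process and a filter with constant gain, they proposed a *value of information* index that combines age with precision. Their open problems include vector-valued processes and the joint design of the filter and the scheduler.

Taking up these two problems together raises two difficulties.

1. A packet can be worthless alone and decisive in combination with others, because one observation can cancel a disturbance that masks another.
2. A useful group of packets may take many slots to deliver. The node must begin sending it before knowing whether later arrivals will make it obsolete.

We show that these effects rule out any finite competitive ratio when $d\ge3$. The question then becomes: how much link capacity compensates for not knowing the future? Call a scheduler's *speed* the number of packets it sends per slot. The benchmark has speed one, knows all arrivals and link states in advance, and uses the optimal estimator. It does not read measured values when choosing packets. For in-order arrivals we prove the following.

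- **Speed $O(d\log T)$ gives ratio one** (Theorem 1). The guarantee holds in the positive semidefinite order, so one policy serves all quadratic estimation costs. It requires no assumption on stability, conditioning, number of sources or link statistics.
- **For $d\ge3$, speed $\Omega(d\log T)$ is needed for any finite ratio** (Theorem 2). This holds even for randomized policies that read the measured values and signal through their choices. For large $T\ge d^5$ it also holds for the cumulative squared error used in [1].
- **On an i.i.d. link the threshold drops to $\Theta(d\log\log T)$** (Theorem 3). Here $d\ge3$, the number of sources is fixed and at least $\lfloor d/3\rfloor$, packets arrive without delay, policies do not read values, and the guarantee is to hold with high probability.

The lower bounds use singular process noise and very widely spread sensor precisions. The cumulative version also uses an unstable system. Some ill-conditioning is unavoidable: if the state covariance is at most $\kappa$ times the process noise covariance, ratio $1+\varepsilon$ is attainable at a speed independent of $T$ (Theorem 4).

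## III. Related Works

The age of information [2] measures freshness alone. For that metric, serving the newest packet is optimal in a strong sense under arbitrary arrivals in several models [3]. We seek a comparably universal guarantee for estimation error. Filtering with delayed packets is treated in [4], and the trade-off between delay and precision in [5]. Age-based scheduling is nearly optimal for certain correlated sources [6]. A node that computes on payloads can send its own Kalman estimate, which takes $d$ numbers per slot [7]. As in [1], our node only stores and forwards.

In offline sensor selection for Kalman filtering, constant-factor approximation is NP-hard and greedy selection can be arbitrarily poor [8]. Positive results include greedy bounds that depend on system parameters [9], exact optimization methods [10], and sparse schedules that approximate Gramians [11]. In those works the available sensors or actuators are known beforehand. We know of no earlier system-independent guarantee for causal forwarding from a queue of observations of a vector process.

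Several of our tools come from elsewhere. Speed augmentation is due to Kalyanasundaram and Pruhs [12], and has been applied to throughput on jammed links [13]. The dyadic blocks follow the logarithmic method of Bentley and Saxe [14]. An adversary acting on many time scales appears in the parking permit problem [15].

We also use an offline selection lemma, which is a correlated-noise form of a volumetric spanner [16], [17]. Its proof uses weights modelled on the Kiefer–Wolfowitz theorem [18] and a sampling inequality of the kind proved in [19], [20]. We derive that inequality by the barrier method of [21] to keep the paper self-contained. Our contribution is the causal policy and the matching lower bounds.

## IV. Setup

Time slots are $t=1,\dots,T$. We write $\log$ for the logarithm to base two and $\preceq$ for the positive semidefinite order.

*Process and Packets:* The state $x(t)\in\mathbb R^d$ satisfies
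$$x(t+1)=A_tx(t)+w(t),\qquad w(t)\sim\mathcal N(0,\Sigma_t).$$
A packet $\psi$ is generated in slot $t_\psi$, reaches the node in slot $r_\psi\ge t_\psi$, and carries
$$y_\psi=C_\psi x(t_\psi)+v_\psi,\qquad v_\psi\sim\mathcal N(0,V_\psi).$$
The initial state and all noises are independent centered Gaussian vectors, possibly degenerate. The law of $x$ is known. The *header* of $\psi$ is $(t_\psi,C_\psi,V_\psi)$. Finitely many packets arrive in each slot.

**Assumption 1** (In-order arrivals). If $r_\psi<r_\phi$, then $t_\psi\le t_\phi$.

This includes arrivals without delay, $r_\psi=t_\psi$.

*Network Node:* In each slot the link is ON or OFF. A scheduler of speed $s$ selects at most $s$ packets that have arrived by that slot. They are all delivered if the link is ON, and none is delivered otherwise. An acknowledgement reveals the link state at the end of every slot. The buffer is unlimited.

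An *input* specifies all headers, arrival times and link states. It is fixed, or random and independent of the Gaussian variables. A *causal* policy uses only what the node has seen so far. A policy is *value-blind* if it does not use the values $y_\psi$. A *unit-speed schedule* is any speed-one schedule chosen as a function of the entire input.

*Filtering:* For a set $S$ of packets, let $Y_S$ collect their values, and put
$$P_t(S):=\operatorname{Cov}\big(x(t)\mid Y_S\big).$$
Under value-blind scheduling, this is the least error covariance attainable after receiving $S$. The Kalman filter attains it by processing $S$ in order of generation. Enlarging $S$ can only decrease $P_t(S)$.

We write $G_t$ for the set delivered by our policy through slot $t$, and $O_t$ for the set delivered by a unit-speed schedule.

## V. A Summary Based Policy

We first show why packets cannot be valued one at a time. An *index rule* repeatedly picks the waiting packet of largest index, breaking ties by a fixed order of headers. The index may depend on the time, the packet's header, and the headers of packets delivered or already picked in this slot. This covers indices based on age and precision, as well as greedy reduction of the current error.

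**Proposition 1.** Let $d=2$ and $T\ge2s+3$. There is a system on which every index rule of speed $s$ has an unbounded error ratio against unit-speed schedules, in one coordinate at time $2s+3$.

*Proof.* Let $x(t)=(\theta,z(t))$, with $\theta$ and the $z(t)$ independent standard Gaussians. Each of the first $2s+1$ slots is OFF and produces a pair of packets. They measure $\theta+z(t)$ and $z(t)$, with noise variance $\sigma^2$. The next two slots are ON.

Run the rule. Whenever it picks a packet in an ON slot, delete that packet's partner from the input. Deleting an unpicked packet does not change earlier picks in ON slots, so the rule makes the same picks on the reduced input. It receives no complete pair, and its error variance for $\theta$ is at least $1/(1+2s)$. At least one pair survives, and sending it gives variance at most $2\sigma^2$. Let $\sigma\to0$. ∎

We therefore select groups of packets. The following lemma is proved in the Appendix.

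**Lemma 1** (Summaries). Let $\mathcal B$ be a finite set of packets and let $Z\in\mathbb R^D$ be jointly Gaussian with $Y_{\mathcal B}$. For every $k\ge1$ there is $G\subseteq\mathcal B$ with $|G|\le6Dk$ such that
$$\operatorname{Cov}(Z\mid Y_G)\preceq\operatorname{Cov}(Z\mid Y_O)\quad\text{for all }O\subseteq\mathcal B\text{ with }|O|\le k.$$

Such a set can be found by a finite search that uses only covariances.

Let $\tau_1<\tau_2<\cdots$ be the ON slots, and put $\tau_0=0$. The *block* $\mathcal B(u,v]$ consists of the packets with $\tau_u<r_\psi\le\tau_v$. For a nonempty block $\mathcal B$, let $t^-$ and $t^+$ be its first and last generation times. Its *boundary* is
$$Z_{\mathcal B}:=\big(x(t^-),x(t^+)\big)\in\mathbb R^{2d}.$$
Using both endpoints makes a summary valid whichever packets are received from other blocks.

**Lemma 2** (Replacement). Under Assumption 1, suppose $G,O\subseteq\mathcal B$ satisfy $\operatorname{Cov}(Z_{\mathcal B}\mid Y_G)\preceq\operatorname{Cov}(Z_{\mathcal B}\mid Y_O)$. Then, for every $t\ge t^+$ and every packet set $S$ disjoint from $\mathcal B$,
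$$P_t(S\cup G)\preceq P_t(S\cup O).$$

*Proof.* Each packet of $S$ has generation time at most $t^-$ or at least $t^+$. By the Markov property, $U=(x(t),Y_S)$ is conditionally independent of $Y_{\mathcal B}$ given $Z_{\mathcal B}$. Hence $U=FZ_{\mathcal B}+\xi$ for a matrix $F$ and a vector $\xi$ independent of $(Z_{\mathcal B},Y_{\mathcal B})$. It follows that $\operatorname{Cov}(U\mid Y_G)\preceq\operatorname{Cov}(U\mid Y_O)$. For every $c\in\mathbb R^d$,
$$c^\top P_t(S\cup G)c=\min_g\operatorname{Var}\big(c^\top x(t)-g^\top Y_S\mid Y_G\big),$$
and likewise for $O$. Comparing the two minima proves the claim. ∎

A *level-$j$ block* is a block $\mathcal B(v-2^j,v]$ where $v$ is a positive multiple of $2^j$. Its *summary* is the set given by Lemma 1 for its boundary, with $k=2^{j+2}$. The summary has at most $48d\,2^j$ packets. An empty block has an empty summary.

**Definition 1** (Summary Policy). The policy has $J$ lanes, numbered $0,\dots,J-1$, each carrying $48d$ packets per slot. Lane $j$ sends the summary of each level-$j$ block $\mathcal B(v-2^j,v]$ in the ON slots $\tau_v,\dots,\tau_{v+2^j-1}$.

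The policy is value-blind and has speed $48dJ$. It is also causal. After $n-1$ ON slots, it acts as though the current slot were $\tau_n$, and it advances its lanes only if that slot turns out to be ON.

## VI. Optimality of the Summary Policy

We show that the policy dominates every unit-speed schedule, and then that its speed is optimal up to a constant.

**Lemma 3.** Under Assumption 1, run the Summary Policy with $J$ lanes. For each $t$ there is a set $\mathcal A_t$ of packets, all arrived by slot $t-2^J+1$, such that
$$P_t(G_t\cup S)\preceq P_t\big((O_t\setminus\mathcal A_t)\cup S\big)\tag{1}$$
for every unit-speed schedule and every $S\subseteq\mathcal A_t$. If $t+1<2^{J+1}$, then $\mathcal A_t$ is empty.

*Proof.* Let $n$ be the number of ON slots through $t$. Let $u_j$ be the largest multiple of $2^j$ not exceeding $n+1-2^j$, replaced by zero if it is negative. Then
$$n=u_0\ge u_1\ge\cdots,\qquad u_j\ge n+2-2^{j+1}.$$
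Put $\mathcal A_t=\mathcal B(0,u_J]$. If $u_J>0$, then $\tau_{u_J}\le t-(n-u_J)\le t-2^J+1$. If $t+1<2^{J+1}$, then $u_J=0$.

For $j<J$, both $u_{j+1}$ and $u_j$ are multiples of $2^j$, so $\mathcal B(u_{j+1},u_j]$ splits into level-$j$ blocks. Each such block $\mathcal B$ has two properties.

1. Its right endpoint $v$ satisfies $v+2^j-1\le n$. Thus its summary lies in $G_t$.
2. Its packets can be delivered by time $t$ only in the slots $\tau_{u_{j+1}+1},\dots,\tau_n$. Thus $|O_t\cap\mathcal B|\le n-u_{j+1}<2^{j+2}$.

These blocks are disjoint, avoid $\mathcal A_t$, and cover $O_t\setminus\mathcal A_t$. Start from $(O_t\setminus\mathcal A_t)\cup S$ and replace $O_t\cap\mathcal B$ by the summary of $\mathcal B$, one block at a time. By Lemmas 1 and 2, no replacement increases $P_t$. The final set is contained in $G_t\cup S$. ∎

**Theorem 1.** At speed $48d\lfloor\log(T+1)\rfloor$, the Summary Policy satisfies
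$$P_t(G_t)\preceq P_t(O_t)\tag{2}$$
for every system, every input satisfying Assumption 1, every unit-speed schedule and every $t\le T$.

*Proof.* Take $J=\lfloor\log(T+1)\rfloor$ in Lemma 3. Then $\mathcal A_t$ is empty for all $t\le T$. ∎

**Corollary 1.** Let the input have any law satisfying Assumption 1, and let $W_1,\dots,W_T\succeq0$. At the speed of Theorem 1, the cost
$$\mathbb E\sum_{t=1}^T\big(x(t)-\hat x(t)\big)^\top W_t\big(x(t)-\hat x(t)\big)$$
of the Summary Policy is at most that of any value-blind speed-one scheduler with any estimator. The policy needs neither the input law nor the weights.

*Proof.* Condition on the input and the competitor's random choices. Multiply (2) by $W_t$, take traces, sum and average. ∎

If packets can be reordered but $r_\psi-t_\psi\le h$, each packet observes the stacked state $(x(t),\dots,x(t-h))$ at $t=r_\psi$. Theorem 1 then applies with $d(h+1)$ in place of $d$.

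*A Hard System:* Let $d\ge3$ and $q=\lfloor d/3\rfloor$. For $i=1,\dots,q$, *copy* $i$ has state
$$\big(\lambda^{t-1}\theta_i,\ z_i(t),\ z_i(t-1)\big),\tag{3}$$
where $\lambda\ge1$ and all $\theta_i,z_i(t)$ are independent standard Gaussians. Any remaining coordinates are unobserved standard white noise. This system is time-invariant.

Fix $\Lambda>1$. A *chain* of length $k\ge2$ and exponent $e$ in copy $i$ consists of packets generated in consecutive slots $u+1,\dots,u+k$. Writing $\zeta_l=z_i(u+l)$, they measure
$$\theta_i+\zeta_1,\quad\zeta_2-\zeta_1,\quad\dots,\quad\zeta_{k-1}-\zeta_{k-2},\quad-\zeta_{k-1},$$
each with noise variance $\Lambda^{-e}/k$. Their sum measures $\theta_i$ with variance $\Lambda^{-e}$. One missing packet prevents this cancellation, as the next lemma quantifies. Its proof is in the Appendix.

**Lemma 4.** Suppose the packets of copy $i$ form chains in disjoint intervals of $[1,T]$. Let $S$ be a fixed packet set and let $b\ge0$.

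1. If $S$ contains a whole chain of copy $i$ with exponent $e$, then $\operatorname{Var}(\theta_i\mid Y_S)\le\Lambda^{-e}$.
2. If every whole chain of copy $i$ in $S$ has exponent at most $b$, then $\operatorname{Var}(\theta_i\mid Y_S)\ge\Lambda^{-b}/(3T)$.

*The Adversary:* Fix positive integers $m$ and $K$, and put
$$k_j=2^jK\quad(1\le j\le m),\qquad L=2^{m+1}K,\qquad B=L+1.$$
There are $L$ rounds of $L$ slots each. The link is ON only in the last slot of each round, and packets arrive without delay.

A chain is *finished* once fewer than $K$ of its packets remain undelivered. Let $b_i$ be the largest exponent of a finished chain in copy $i$, or zero if there is none. A chain of that copy is *live* while its exponent exceeds $b_i$, and *dead* afterwards.

At the start of each round, the adversary inspects every copy $i$ and level $j\in\{1,\dots,m\}$. If no level-$j$ chain is live in copy $i$, it issues one of length $k_j$ and exponent $b_i+B^j$. Since $\sum_jk_j<L$, the new chains of a copy fit in disjoint intervals of the round. Each $b_i$ rises by at most $B^m$ per round, so all exponents are integers in $[1,E]$, where $E=LB^m$.

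A *miss* occurs when a level-$j$ chain issued in round $r$ is still live after round $r+k_j-1$. By then, a unit-speed schedule could have delivered the whole chain.

**Lemma 5.** If $8s<qm$, every execution at speed $s$ has a miss.

*Proof.* Suppose there is no miss, and fix a copy $i$.

First, a level-$j$ chain can die only if some chain of level at least $j$ becomes finished during its life. Otherwise $b_i$ rises by at most $B^{j-1}$ in each round of that life. The total rise is then at most $LB^{j-1}<B^j$, which does not reach the chain's exponent.

Now take $2k_j$ consecutive rounds. The level-$j$ chain that is live in the first of them dies within the first $k_j$ rounds. Its successor is issued in the next round and dies by the end of the window. So some chain of level at least $j$ becomes finished in every such window. If $N_j$ counts the finished chains of level at least $j$, then
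$$N_j\ge\frac{L}{2k_j}.$$
Finishing a level-$j$ chain takes more than $k_j-K$ deliveries, and
$$k_j-K\ge\frac{k_j}{2}\ge\frac14\sum_{l\le j}k_l.$$
Copy $i$ therefore uses at least $\frac14\sum_jk_jN_j\ge mL/8$ deliveries. Only $sL$ deliveries are available for the $q$ copies, so $8s\ge qm$, a contradiction. ∎

**Theorem 2.** Let $d\ge3$, $q=\lfloor d/3\rfloor$ and $\Gamma>0$. Let $s,m$ be positive integers with $8s<qm$. Allow causal policies of speed $s$ to randomize, read packet values and use any estimator.

**(a)** If $T\ge4^{m+1}$, then for system (3) with $\lambda=1$, every such policy has an input on which its mean-square error, in some coordinate at some time, exceeds $\Gamma$ times that of a unit-speed schedule.

**(b)** If $T\ge4^{m+1}(qs)^2+q$, there is a $\lambda$ for which every such policy has an input and a unit-speed schedule with
$$\mathbb E\sum_{t=1}^T\|x(t)-\hat x(t)\|^2>\Gamma\sum_{t=1}^T\operatorname{tr}P_t(O_t).$$

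The inputs are deterministic, have no arrival delay, and contain at most $q$ scalar packets per slot.

*Proof.* Take $K=1$ for (a) and $K=qs$ for (b). Run the adversary until the first miss. Choose a missed chain by a fixed rule, let $i$ be its copy, and let $b$ be the current value of $b_i$.

For (a), stop here. For (b), append $q-1$ ON slots. They bring one packet for each $i'\ne i$, which measures $\theta_{i'}$ with variance $\Lambda^{-(b+1)}$. In both cases the link then stays OFF and arrivals cease.

A unit-speed schedule can deliver the missed chain and any appended packets. By Lemma 4, its final error variance for $\theta_i$ is at most $\Lambda^{-(b+1)}$. In (b) the same bound holds for every $\theta_{i'}$.

The policy delivers fewer than $K$ packets after the miss. Every whole chain it receives in copy $i$ was therefore finished at the time of the miss, and has exponent at most $b$.

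We now pass to a fixed input and account for signaling. Realize all Gaussian variables and the policy's random seed $\omega$ on one probability space, with one standard measurement noise for each copy and slot. Every outcome yields a *record*. It lists the issued lengths and exponents with their slots, the chosen miss, and all transmissions, with packets labelled by copy and slot. The number of possible records is bounded by some $N$ that does not depend on the policy, $\Lambda$ or $\lambda$. Some record has probability at least $1/N$.

Fix that record's input in advance, and let $S$ be its delivered set. On the event that the record occurs, causality implies that the policy makes the same transmissions on this fixed input. On that event, its final estimate of $\theta_i$ equals a fixed function $\varphi(Y_S,\omega)$.

Given $(Y_S,\omega)$, the variable $\theta_i$ is Gaussian with variance $V\ge\Lambda^{-b}/(3T)$, by Lemma 4. Its conditional density is at most $(2\pi V)^{-1/2}$, so
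$$\mathbb P\Big(|\theta_i-\varphi(Y_S,\omega)|\le\frac{\sqrt V}{2N}\Big)\le\frac1{2N}.$$
With probability at least $1/(2N)$, the record occurs and the error exceeds $\sqrt V/(2N)$. The policy's final mean-square error for $\theta_i$ is thus at least
$$\frac{V}{8N^3}\ge\frac{\Lambda^{-b}}{24TN^3}.\tag{4}$$
Taking $\Lambda>24TN^3\Gamma$ proves (a).

For (b), the policy's cumulative cost is at least $\lambda^{2T-2}$ times (4). The schedule's cost is at most
$$q\lambda^{2T-2}\Lambda^{-(b+1)}+Td\,\lambda^{2T-4}.$$
Choose $\Lambda>24(q+1)TN^3\Gamma$, and then $\lambda^2\ge Td\,\Lambda^{E+1}$. Neither choice depends on the policy. Since $b\le E$, the schedule's cost is at most $(q+1)\lambda^{2T-2}\Lambda^{-(b+1)}$. This proves (b). ∎

**Corollary 2.** Let $d\ge3$ and $T\ge16$, and consider all systems and in-order inputs. The least causal speed that guarantees (2) is $\Theta(d\log T)$. So is the least speed that guarantees (2) up to a finite factor. For $T\ge\max\{d^5,T_0\}$, with $T_0$ an absolute constant, the same holds for the cumulative squared error.

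*Proof.* The upper bounds follow from Theorem 1. Theorem 2(a) with $m=\lfloor\frac12\log T\rfloor-1$ shows that $s\ge qm/8$ is necessary.

For the cumulative error, suppose $s\le(d\log T)/800$ and take $m=\lfloor8s/q\rfloor+1$. Since $q\ge d/5$, we have $4^{m+1}\le16T^{1/10}$. Also $(qs)^2\le T^{4/5}\log^2T$. Theorem 2(b) therefore applies for large $T$. ∎

## VII. Random Links and Long Horizons

The link in [1] is ON independently in each slot with probability $p$, and there are $M$ sources. Long outages are then rare, and the threshold loses a logarithm.

**Theorem 3.** Suppose at most $M$ packets arrive per slot, without delay, and the link states are i.i.d. with ON probability $p\in(0,1)$.

**(a)** For $T\ge2$, put $\Delta=\lceil24p^{-1}\ln T\rceil$. There is a causal value-blind policy of speed
$$\lceil2M/p\rceil+48d\lceil\log(\Delta+1)\rceil$$
such that, with probability at least $1-1/T$ over the link, (2) holds for all arrivals, all unit-speed schedules and all $t\le T$.

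**(b)** Fix $p$, $d\ge3$ and $M\ge q=\lfloor d/3\rfloor$, and use system (3) with $\lambda=1$. For every $\Gamma$ and all large $T$ there is an arrival law, independent of the link, with the following property. Under any causal value-blind policy of speed $s\le\frac q{17}\log\log T$, with probability $1-o(1)$ some diagonal entry of some $P_t(G_t)$ exceeds $\Gamma$ times that of a unit-speed schedule. The policy may know the arrival law. The $o(1)$ term, as $T\to\infty$, is uniform in the policy and in $\Gamma$.

*Proof.* (a) Use the Summary Policy with $J=\lceil\log(\Delta+1)\rceil$. Add a lane of speed $s_0=\lceil2M/p\rceil$ that serves its own queue of all packets in first-come order.

An interval of length $l\ge\Delta$ has fewer than $pl/2$ ON slots with probability at most $e^{-pl/8}\le T^{-3}$. With probability at least $1-1/T$, this happens for no interval in $[1,T]$. Assume this event.

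Suppose a packet that arrived in slot $g$ still waits in the added lane after slot $g+\Delta\le T$. Let $u\le g$ be the start of that busy period. Every ON slot in $[u,g+\Delta]$ delivers $s_0$ packets that arrived in $[u,g]$. Their number is at least
$$s_0\,\frac p2\,(g+\Delta-u+1)>M(g-u+1),$$
which is impossible. Since $2^J-1\ge\Delta$, the added lane has delivered all of $\mathcal A_t$ by time $t$. Apply (1) with $S=O_t\cap\mathcal A_t$.

(b) Take $K=1$ and cut time into windows of $L^2=4^{m+1}$ slots, with $m$ chosen below. A *pattern* specifies, for each round, copy and level, either no chain or an exponent in $[1,E]$. Each level has a reserved interval within a round. There are at most $(E+1)^{Lqm}$ patterns, and the logarithm of this number is $O(qLm^3)=O(qL^2)$.

In window $w=0,1,\dots$, draw an independent uniform pattern and add $wE$ to its exponents. All earlier chains have exponent at most $wE$.

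Condition on the past and on the policy's seed. The policy is now deterministic. Playing the adversary against it for one window, starting from $b_i=wE$, produces one particular pattern. The actual pattern equals it, and the link is ON exactly at the ends of rounds, with conditional probability at least
$$(E+1)^{-Lqm}\min\{p,1-p\}^{L^2}\ge e^{-CL^2},$$
where $C$ depends only on $d$ and $p$. If $8s<qm$, this event forces a miss by Lemma 5. Lemma 4 then gives an error ratio of at least $\Lambda/(3T)$.

Take $\Lambda>3T\Gamma$, and take the largest $m$ with $e^{-CL^2}\ge T^{-1/2}$. Then $m=\frac12\log\log T-O(1)$, so $8s<qm$ for large $T$. The probability that the event occurs in no window is at most $\exp(-T^{-1/2}\lfloor T/L^2\rfloor)$, which tends to zero. ∎

For well-conditioned processes, the older blocks can instead be dropped at a small cost.

**Theorem 4.** Under Assumption 1, suppose $\operatorname{Cov}x(t+1)\preceq\kappa\Sigma_t$ for all $t$, where $\kappa\ge1$. Let $0<\varepsilon<1$. At speed $48d\lceil\log(1+\kappa\ln(\kappa/\varepsilon))\rceil$, the Summary Policy satisfies $P_t(G_t)\preceq(1+\varepsilon)P_t(O_t)$ for every unit-speed schedule and every $t\ge1$.

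*Proof.* By (1) with $S=\emptyset$, it suffices to compare the Kalman filters that use $O_t\setminus\mathcal A_t$ and $O_t$. We may assume $\mathcal A_t\ne\emptyset$. The two filters use the same packets generated after $g=t-2^J+1$. Call their predicted covariances $\Pi'$ and $\Pi$. At time $g+1$ we have $\Pi'\preceq\kappa\Sigma_g\preceq\kappa\Pi$.

Suppose $\Pi'\preceq(1+\beta)\Pi$ at some time. The measurement update preserves this inequality, as is seen by using the second filter's gain in the first. After the next prediction, with process noise covariance $\Sigma$,
$$\Pi'_+\preceq\Pi_++\beta(\Pi_+-\Sigma)\preceq\big(1+\beta(1-1/\kappa)\big)\Pi_+,$$
because $\Pi_+\preceq\kappa\Sigma$. At time $t$ the excess is at most $\kappa(1-1/\kappa)^{2^J-1}\le\varepsilon$. ∎

## VIII. Conclusion

For a vector process, information has to be valued in groups of packets and on many time scales. With in-order arrivals, spending $O(d)$ packets per slot on each dyadic scale matches every value-blind clairvoyant schedule of unit speed. In the worst case with $d\ge3$, a smaller order of capacity gives no finite guarantee.

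Three questions remain. Our logarithmic lower bound does not cover $d=2$. The summaries are found by exhaustive search, and an efficient construction is needed for practical use. Finally, the constants in the upper and lower bounds are far apart.

## IX. Appendix

### A. Proofs of Lemmas

*Proof of Lemma 1.* Center all variables. Let $\mathcal H$ be the span of the coordinates of $Y_{\mathcal B}$, with inner product $\langle y,y'\rangle=\mathbb E[yy']$. Let $\mathcal Y$ be the set of unit vectors that lie in the span of $Y_O$ for some $|O|\le k$.

Fix $y_1,\dots,y_n\in\mathcal Y$ and $\varepsilon>0$, and put $a_j=\mathbb E[Zy_j]$. We will find a set $I$ of at most $6D$ indices such that
$$(c^\top a_j)^2\le(1+\varepsilon)\operatorname{Var}\mathbb E\big[c^\top Z\mid y_i,\ i\in I\big]\quad\text{for all }c,j.\tag{5}$$
Both sides depend only on the projection of $c$ onto the span of the $a_j$. We may therefore assume that the $a_j$ span $\mathbb R^D$, with $D\ge1$.

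*Step 1: weights.* For $w\in\mathbb R^n_+$ and $\eta>0$, define
$$W_\eta=\eta\,\mathrm{Id}+\sum_iw_ia_ia_i^\top,\qquad\Phi_\eta a=\sum_iw_i\big(a_i^\top W_\eta^{-1}a\big)y_i,$$
$$F_j(w)=\|\Phi_\eta a_j\|^2+a_j^\top W_\eta^{-1}a_j-(1+\varepsilon).$$
The matrix with entries $\sqrt{w_iw_j}\,a_i^\top W_\eta^{-1}a_j$ is a contraction with trace at most $D$. Hence $\sum_jw_j\|\Phi_\eta a_j\|^2\le\sum_jw_j$, and
$$w^\top F(w)\le D-\varepsilon\sum_jw_j.\tag{6}$$

Let $\Omega=\{w\ge0:\sum_jw_j\le2D/\varepsilon\}$. By Brouwer's theorem, the map $w\mapsto\operatorname{Proj}_\Omega(w+F(w))$ has a fixed point. There,
$$(w'-w)^\top F(w)\le0\quad\text{for all }w'\in\Omega.$$
Taking $w'=0$ gives $w^\top F(w)\ge0$, so $\sum_jw_j\le D/\varepsilon$ by (6). Any single coordinate of $w$ can thus be increased within $\Omega$. It follows that every $F_j(w)\le0$, and hence $w^\top F(w)=0$.

Let $\eta\to0$ along a sequence on which $w$ converges. The matrices $W_\eta^{-1}$ stay bounded, because $a_j^\top W_\eta^{-1}a_j\le1+\varepsilon$ and the $a_j$ span. We obtain limits $W=\sum_iw_ia_ia_i^\top\succ0$ and $\Phi$ with
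$$\|\Phi a_j\|^2+a_j^\top W^{-1}a_j\le1+\varepsilon\quad\text{for all }j.\tag{7}$$
The map $\Phi$ is the weighted least-squares fit of the $y_i$ on the $a_i$. Its residuals $\rho_i=y_i-\Phi a_i$ satisfy
$$\sum_iw_i\rho_ia_i^\top=0,\qquad\sum_iw_i\|\rho_i\|^2=\sum_iw_i\big(1-\|\Phi a_i\|^2\big)=D-\varepsilon\sum_iw_i\le D.\tag{8}$$
The last equality is the limit of $w^\top F(w)=0$.

*Step 2: selection.* Let $\mathcal H_0$ be the range of $\Phi$. Define
$$\mathcal F=\Big\{\big(\sqrt{w_i}\,(\alpha^\top a_i+\langle h_0,\rho_i\rangle)\big)_i:\ \alpha\in\mathbb R^D,\ h_0\in\mathcal H_0\Big\},\qquad Rh=\big(\sqrt{w_i}\,\langle h,\rho_i\rangle\big)_i.$$
Then $\dim\mathcal F\le2D$, and $\|R\|_F^2\le D$ by (8). Let $I$ be the set supplied by Lemma 6 below.

Fix $c$, and put $h=\mathbb E[c^\top Z\mid y_i,\ i\in I]$. Write $h=h_0+h_1$ with $h_0\in\mathcal H_0$ and $h_1\perp\mathcal H_0$, and let $\alpha=\Phi^*h-c$. The vector with coordinates
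$$f_i=\sqrt{w_i}\,\big(\alpha^\top a_i+\langle h,\rho_i\rangle\big)=\sqrt{w_i}\,\big(\langle h,y_i\rangle-c^\top a_i\big)$$
vanishes on $I$ and lies in $\mathcal F+Rh_1$. The orthogonality in (8) and Lemma 6 give
$$\alpha^\top W\alpha\le\|f\|^2\le\|h_1\|^2.$$
Since $c^\top a_j=\langle h_0,\Phi a_j\rangle-\alpha^\top a_j$, the Cauchy–Schwarz inequality and (7) yield
$$|c^\top a_j|\le\|h_0\|\,\|\Phi a_j\|+\|h_1\|\big(a_j^\top W^{-1}a_j\big)^{1/2}\le\sqrt{1+\varepsilon}\,\|h\|.$$
This is (5).

*Step 3: limit.* For each $i\in I$, choose at most $k$ packets whose span contains $y_i$. Their union $G$ has at most $6Dk$ packets. Carry this out for increasing finite subsets of $\mathcal Y$ with dense union, while $\varepsilon\to0$. There are finitely many possible sets $G$, so one occurs infinitely often. For that set,
$$\big(\mathbb E[c^\top Z\,y]\big)^2\le\operatorname{Var}\mathbb E[c^\top Z\mid Y_G]\quad\text{for all }c\text{ and all }y\in\mathcal Y.$$
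The maximum of the left side over unit vectors in the span of $Y_O$ is $\operatorname{Var}\mathbb E[c^\top Z\mid Y_O]$. Subtracting both sides from $\operatorname{Var}(c^\top Z)$ proves the lemma. ∎

*Proof of Lemma 4.* The first claim follows by summing the chain.

For the second, packets of other copies are irrelevant, and chains of copy $i$ are independent given $\theta_i$. The posterior precision is therefore one plus the sum of their Fisher informations.

Let $I\subseteq\{1,\dots,k\}$ index the received packets of a chain with exponent $e$. Their values have the form $v\theta_i+H\zeta+\text{noise}$, with noise variance $\sigma^2=\Lambda^{-e}/k$. Their information is
$$v^\top(\sigma^2\mathrm{Id}+HH^\top)^{-1}v=\min_f\big\{\sigma^{-2}\|v-Hf\|^2+\|f\|^2\big\}.$$
With the conventions $f_0=1$ and $f_k=0$, the expression being minimized is
$$\sigma^{-2}\sum_{l\in I}(f_l-f_{l-1})^2+\sum_{l=1}^{k-1}f_l^2.$$
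The choice $f_l=1-l/k$ bounds it by $\Lambda^e+k$. If packet $l$ is missing, let $f$ drop from one to zero at $l$, which bounds it by $k$. There are at most $T$ chains, and their lengths sum to at most $T$. The posterior precision is thus at most $1+T+T\Lambda^b\le3T\Lambda^b$. ∎

### B. Some Useful Results

The next lemma is a finite-dimensional form of the sampling bounds in [19], [20], proved with the lower barrier of [21].

**Lemma 6.** Let $D$ be a positive integer. Let $\mathcal F\subseteq\mathbb R^n$ be a subspace of dimension at most $2D$, and let $R$ be a linear map from a Euclidean space to $\mathbb R^n$ with $\|R\|_F^2\le D$. There is a set $I$ of at most $6D$ coordinates such that, for every $h$, every $f\in\mathcal F+Rh$ that vanishes on $I$ satisfies $\|f\|\le\|h\|$.

*Proof.* On $\mathcal S_0=\mathcal F+\operatorname{range}R$, define the quadratic form
$$Q(f)=\min\{\|h\|^2:f-Rh\in\mathcal F\}.$$
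Let $\sigma_i$ be the nonzero singular values of $R$ followed by projection onto $\mathcal F^\perp$. The eigenvalues of $Q$ are zero on $\mathcal F$ and $\sigma_i^{-2}$ on its orthogonal complement in $\mathcal S_0$.

If $Q-\ell\|\cdot\|^2$ is positive definite on a subspace $\mathcal S\subseteq\mathcal S_0$, let $\Psi(\mathcal S,\ell)$ be the trace of its inverse on $\mathcal S$. Initially,
$$\Psi(\mathcal S_0,-1)=\dim\mathcal F+\sum_i\frac{\sigma_i^2}{1+\sigma_i^2}<3D.$$
Put $\delta=1/(3D)$. We show that $\ell$ can be raised by $\delta$ without increasing $\Psi$, provided one more coordinate is forced to vanish.

Suppose $\mathcal S\ne\{0\}$, and let $\mu_i$ be the eigenvalues of the current inverse, so that $\delta\sum_i\mu_i<1$. After raising $\ell$, the form is still positive definite. Its inverse $N$, extended by zero off $\mathcal S$, has nonzero eigenvalues $\mu_i'=\mu_i/(1-\delta\mu_i)$.

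Both $\mu_i'$ and $\mu_i'/\mu_i$ increase with $\mu_i$. Chebyshev's sum inequality with weights $\mu_i$ therefore bounds the increase in $\Psi$:
$$\delta\sum_i\mu_i\mu_i'\le\delta\Big(\sum_i\mu_i\Big)\frac{\sum_i(\mu_i')^2}{\sum_i\mu_i'}\le\frac{\operatorname{tr}N^2}{\operatorname{tr}N}.$$
If $N_{jj}>0$, restricting to $f_j=0$ replaces $N$ by $N-Ne_je_j^\top N/N_{jj}$. This lowers the trace by $(N^2)_{jj}/N_{jj}$. By averaging, some such $j$ lowers it by at least $\operatorname{tr}N^2/\operatorname{tr}N$, which completes the step.

After at most $6D$ steps, either $\mathcal S=\{0\}$ or $\ell=1$. In both cases, every $f\in\mathcal F+Rh$ that vanishes on the chosen coordinates satisfies $\|f\|^2\le Q(f)\le\|h\|^2$. ∎
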